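\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algcompatible,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\oo}{\mathbf{1}}

\begin{document}
\title{The Exact Price of Bandit Feedback in\\ Binary Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization over $\{0,1\}^n$ when the decision maker sees only the loss of the decision it implements. We determine the minimax regret per round, including its leading constant, for large $n$ and all horizons between polynomial and subexponential in $n$. For losses of curvature at most $\beta$, it is $\beta n/6$, whereas gradient feedback gives $\beta n/8$. For losses that are only $L$-Lipschitz, it is $L\sqrt{n/2}$ instead of $L\sqrt n/2$. One formula covers all pairs $(L,\beta)$. The upper bound is a dynamic regret bound for a new algorithm, binary bandit gradient descent (\texttt{bBGD}), which uses $O(n)$ operations per round. The lower bound holds for a single noiseless loss. The same constant therefore separates the accuracies that need polynomially and exponentially many evaluations in black-box convex binary minimization. We apply \texttt{bBGD} to demand response with one aggregate meter and show that it recovers the constant $1/8$ for quadratic losses.
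\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} convex optimization (OCO) models a decision maker who acts repeatedly, each time before learning the current loss~\cite{zinkevich}. Lesage-Landry, Taylor, and Callaway~\cite{ltc} extended it to binary decisions. Their binary online gradient descent (\texttt{bOGD}) updates a relaxed decision in $[0,1]^n$ and implements an independent rounding of it. For $L$-Lipschitz losses, rounding costs at most $L\sqrt n/2$ per round.

The motivation in~\cite{ltc} is demand response, where each coordinate switches an air conditioner on or off. The relaxed decision is never applied to the loads, yet \texttt{bOGD} needs the gradient at that point. Computing it takes a model of the loss and a report from every load. Without them, the aggregator sees one number per round: the loss it incurred.

We ask how large the rounding error becomes when this number is the only feedback. With continuous decisions, losing the gradient slows learning but does not limit the final accuracy, because one can probe arbitrarily close to the current point. With binary decisions, the closest probe is a full edge of the cube away. It reveals the average slope along that edge, whereas convexity arguments need the slopes at its ends. We compute exactly what this difference costs. Table~\ref{tab:main} gives the answer.

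\begin{table}[t]
\caption{Minimax regret per round, up to a factor $1+o(1)$,\\ when $\tau/n^2\to\infty$ and $\ln\tau=o(n)$}
\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Losses & Gradients & Values only & Ratio\\
\hline
Curvature $\beta$, $L\ge\beta\sqrt n/2$ & $\beta n/8$ & $\beta n/6$ & $4/3$\\
$L$-Lipschitz only & $L\sqrt n/2$ & $L\sqrt{n/2}$ & $\sqrt2$\\
General $(L,\beta)$ & $\Gamma_0$ in~\eqref{eq:gamma0} & $\Gamma$ in~\eqref{eq:gamma} & $\ge4/3$\\
\hline
\end{tabular}
\end{table}

\paragraph*{Related work}
Bandit convex optimization has sublinear regret with polynomial dependence on the dimension~\cite{fkm,ble,bjlr}, and it has been used for setpoint tracking with continuously adjustable loads~\cite{lt}. These methods play interior points. If such a point is rounded, the expected observation is the multilinear extension of the loss, which need not be convex. Treating this extension as an arbitrary perturbation of a convex function is costly, because such perturbations can be amplified by factors that grow with the dimension~\cite{sv,rl}.

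Over $\{0,1\}^n$, sublinear bandit regret with polynomial dependence on $n$ is known for linear~\cite{bck} and submodular~\cite{hk} losses. For general losses, one can treat each vertex as an arm~\cite{acfs}, but the resulting bound is informative only after about $2^n$ rounds.

The closest offline work is~\cite{llpw}. It minimizes a convex function that can be evaluated only at integer points. The method is exact and may enumerate all of them. Exponential lower bounds for mixed-integer convex optimization are given in~\cite{bjkm} and, for exact function values, in~\cite{kerger}. These results count the queries needed for a high-accuracy solution. We instead identify the accuracy at which the count turns exponential. To our knowledge, this threshold has not been determined before.

Several of our tools are standard. We use the score-function estimator~\cite{williams} and projected entropic updates for a moving comparator~\cite{hw}. Descending on a modified objective is the idea of non-oblivious local search~\cite{fw}. Our lower bounds hide a random vertex by concentration, as in~\cite{ny,fmv}, and build the loss by the conjugacy method of smooth convex interpolation~\cite{thg}. The new ingredients are the inequality of Lemma~\ref{lem:key} and the instance that shows its constant to be optimal.

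The paper makes the following contributions.
\begin{itemize}
\item We design \texttt{bBGD} and bound its dynamic regret by an explicit constant $\Gamma$ per round plus a tracking error (Theorem~\ref{thm:upper}).
\item We prove that improving on $\Gamma$ by a fixed fraction takes exponentially many loss values (Theorem~\ref{thm:lower}).
\item We find the corresponding constant for gradient feedback (Theorem~\ref{thm:gradient}). In particular, the rounding error $L\sqrt n/2$ of~\cite{ltc} is optimal over subexponential horizons.
\item We give a guarantee for setpoint tracking with on/off loads and a single meter (Corollary~\ref{cor:dr}).
\end{itemize}

\section{Binary OCO with bandit feedback}

Let $0<\beta<\infty$ and $0<L\le\infty$. The class $\FF(L,\beta)$ consists of the differentiable convex functions $f:\RR^n\to\RR$ such that $\|\nabla f\|_2\le L$ and each partial derivative $\partial_if$ is $\beta$-Lipschitz in the $i$th coordinate. For twice differentiable $f$, the last condition bounds only the diagonal of the Hessian.

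In round $t=1,\dots,\tau$, the decision maker implements $\hx_t\in\{0,1\}^n$ and observes $f_t(\hx_t)$, where $f_t\in\FF(L,\beta)$. The loss $f_t$ may depend on earlier decisions, but it is fixed before $\hx_t$ is drawn. We assume that $|f_t|\le M$ on $[0,1]^n$ for a known $M\ge2\beta$. Let $\bb_t^\star$ and $\xx_t^\star$ minimize $f_t$ over $\{0,1\}^n$ and $[0,1]^n$, respectively. Following~\cite{ltc}, the dynamic regret and the cumulative variation are
\[
\Reg_\tau=\sum_{t=1}^\tau\big(f_t(\hx_t)-f_t(\bb_t^\star)\big),\quad
V_\tau=\sum_{t=1}^{\tau-1}\|\xx_{t+1}^\star-\xx_t^\star\|_2 .
\]
For $\xx\in[0,1]^n$, let $\mathcal R(\xx)$ have independent Bernoulli entries with mean $\xx$. The multilinear extension of $f$ is $F(\xx)=\E f(\mathcal R(\xx))$.

We next define the two constants of Table~\ref{tab:main}. Let $\alpha$ be the largest number in $(0,2/3]$ that satisfies
\begin{equation}
\beta\alpha\sqrt{n\,(1+(1-\alpha)^2)}\le2L. \label{eq:alpha}
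\end{equation}
The left-hand side increases with $\alpha$, and equality holds if $\alpha<2/3$. Let $\alpha_0=\min\{1,2L/(\beta\sqrt n)\}$. We set
\begin{align}
\Gamma&=\beta n\left(\frac\alpha2-\frac{3\alpha^2}8\right),\label{eq:gamma}\\
\Gamma_0&=\beta n\left(\frac{\alpha_0}4-\frac{\alpha_0^2}8\right).\label{eq:gamma0}
\end{align}
Thus $\Gamma=\beta n/6$ whenever $L\ge\beta\sqrt{10n}/9$. As $\beta\to\infty$ with $L$ fixed, $\Gamma\to L\sqrt{n/2}$ and $\Gamma_0\to L\sqrt n/2$. The number $2\alpha_0/3$ satisfies~\eqref{eq:alpha}, and~\eqref{eq:gamma} increases on $[0,2/3]$, so $\Gamma\ge4\Gamma_0/3$ always.

Our update uses the constants $k=1-\alpha$ and
\[
\lambda=\frac{2-3\alpha}{2-3\alpha+2\alpha^2},\qquad
\theta=\frac{\alpha(2-\alpha)}{2-3\alpha+2\alpha^2},
\]
which satisfy $0\le\lambda\le1$ and $\alpha\le\theta\le1$. Define
\begin{align}
q(x)&=\frac{\theta x}2\big(1-2k(1-x)\big)^2+\frac{\alpha^2}2x(1-x)\nonumber\\
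&\quad+\frac{\lambda\alpha}2\big(x(1-x)+k^2x^2\big),\label{eq:q}\\
r(x)&=\frac\beta\theta\big(q(x)-q(1-x)\big).\label{eq:r}
\end{align}
We call $r$ the \emph{drift} and apply it to vectors entrywise. Bounding the three terms of~\eqref{eq:q} separately gives $|r|\le2\beta$ on $[0,1]$. In the main case $\alpha=2/3$, we have $\lambda=0$, $\theta=1$, and
\[
r(x)=\frac\beta{18}(2x-1)\big(9-4x(1-x)\big).
\]

Algorithm~\ref{alg:main} describes \texttt{bBGD}. It estimates the gradient of the multilinear extension from the observed loss, adds the drift, and takes a step in the log-odds. The rounding itself supplies the exploration.

\begin{algorithm}[t]
\caption{Binary bandit gradient descent (\texttt{bBGD})}
\label{alg:main}
\begin{algorithmic}[1]
\STATEx \textbf{Parameters:} $L$, $\beta$, $M$, $\tau$, and $a\in[1/2,\sqrt\tau/4)$.
\STATEx \textbf{Initialization:} $\zz_1=\mathbf 0$, $\eta=\frac a{M\sqrt\tau}$, $\gamma=\frac{2a}{\sqrt\tau}$, $\Lambda=\ln\frac{1-\gamma}\gamma$.
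\FOR{$t=1,\dots,\tau$}
\STATE Set $\xx_t(i)=1/(1+e^{-\zz_t(i)})$ for all $i$.
\STATE Implement $\hx_t=\mathcal R(\xx_t)$ and observe $f_t(\hx_t)$.
\STATE For all $i$, set
\[
\hh_t(i)=f_t(\hx_t)\frac{\hx_t(i)-\xx_t(i)}{\xx_t(i)(1-\xx_t(i))}+r(\xx_t(i)).
\]
\STATE Clip each entry of $\zz_t-\eta\hh_t$ to $[-\Lambda,\Lambda]$ to get $\zz_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

The upper bound rests on two lemmas. The first takes the place of the gradient inequality for convex functions. Although $F$ is not convex, its gradient plus the drift certifies global optimality up to $\Gamma$.

\begin{lemma}\label{lem:key}
For all $f\in\FF(L,\beta)$ and $\xx,\uu\in[0,1]^n$,
\[
F(\xx)-f(\uu)\le\theta\big(\nabla F(\xx)+r(\xx)\big)^\top(\xx-\uu)+\Gamma .
\]
\end{lemma}

Appendix~\ref{app:key} contains the proof. We evaluate the tangent plane at $\hx=\mathcal R(\xx)$ at a perturbation of $\uu$ that is correlated with $\hx$. The correlation cancels part of the unobserved variation of the slope along each edge. The second lemma, proved in Appendix~\ref{app:md}, controls the linear term.

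\begin{lemma}\label{lem:md}
Let $\uu_t=(1-2\gamma)\xx_t^\star+\gamma\oo$. For any drift with $|r|\le M$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{multline*}
\E\sum_{t=1}^\tau\big(\nabla F_t(\xx_t)+r(\xx_t)\big)^\top(\xx_t-\uu_t)\\
\le\Big(\frac1a+3a\Big)nM\sqrt\tau+\frac{M\sqrt{n\tau}\ln\tau}a\E[V_\tau].
\end{multline*}
\end{lemma}

\begin{theorem}[Regret bound for \texttt{bBGD}]\label{thm:upper}
For losses in $\FF(L,\beta)$, \texttt{bBGD} satisfies
\[
\E[\Reg_\tau]\le\Gamma\tau+\Big(\frac1a+11a\Big)nM\sqrt\tau+\frac{M\sqrt{n\tau}\ln\tau}a\E[V_\tau].
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. We now show that $\Gamma$ cannot be lowered. In the next two lower bounds, the loss is the same in every round, so $V_\tau=0$. The algorithm may know this, may randomize, and has unlimited computing power. It may also make extra queries at any time, at no cost. We write $Q$ for its total number of queries, the $\tau$ decisions included, and set
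\[
\delta=5\sqrt{\ln(2nQ)/n}.
\]

\begin{theorem}[Lower bound for bandit feedback]\label{thm:lower}
For every algorithm that observes the loss at no more than $Q$ vertices, there is an $f\in\FF(L,\beta)$ on which
\[
\E[\Reg_\tau]\ge(1-\delta)\,\Gamma\tau .
\]
Moreover, $\nabla f$ is $\beta$-Lipschitz in the Euclidean norm, and $|f|\le\min\{L\sqrt n,3\Gamma\}$ on $[0,1]^n$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard loss vanishes at nearly all vertices and is close to $-\Gamma$ at a hidden vertex $\bb$. To see where it comes from, take $\alpha=2/3$ and orient an edge away from $\bb$. Let the slope be $-2\beta/9$ on the first third of the edge and then rise at rate $\beta$ to $4\beta/9$. The two ends have the same loss, but their slopes average to $\beta/9$. This tilt toward $\bb$ is invisible to value queries. The last sentence of the theorem shows that $\Gamma$ is also the answer for the smaller, usual class of $\beta$-smooth losses.

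\begin{theorem}[Gradient feedback]\label{thm:gradient}
Let $L<\infty$.
\begin{enumerate}
\item With step size $\sqrt n/(L\sqrt\tau)$ and no regularizer, \texttt{bOGD} satisfies $\E[\Reg_\tau]\le\Gamma_0\tau+L\sqrt\tau(\sqrt n+\E[V_\tau])$.
\item For every algorithm that observes the loss and its gradient at no more than $Q$ points of $\RR^n$, there is an $f\in\FF(L,\beta)$, with $|f|\le L\sqrt n$ on $[0,1]^n$, on which $\E[\Reg_\tau]\ge(1-\delta)\Gamma_0\tau$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gradient}. The second part is consistent with the finite-time bound of~\cite[Corollary~1]{ltc}: the term $\tau^\epsilon$ there equals $\tau/\sqrt T$, where $T$ is the restart period. Combining the three theorems gives our main conclusion.

\begin{corollary}[Exact price of bandit feedback]\label{cor:main}
Let $n\to\infty$ with $L/(\beta\sqrt n)\in(0,\infty)$ fixed and $M=L\sqrt n$.
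\begin{enumerate}
\item Suppose that $\tau/n^2\to\infty$, $\ln\tau=o(n)$, and $V_\tau\le\bar V$ for some $\bar V=o(\sqrt{\tau/n}/\ln\tau)$. The minimax expected regret is $(1+o(1))\Gamma\tau$ with bandit feedback and $(1+o(1))\Gamma_0\tau$ with gradient feedback.
\item Let $0<\varepsilon<1$, and consider minimizing $f\in\FF(L,\beta)$ over $\{0,1\}^n$ from its values at vertices. Expected error $(1+\varepsilon)\Gamma$ is attained with $O(n^2/\varepsilon^2)$ evaluations. Guaranteeing expected error $(1-\varepsilon)\Gamma$ takes at least $e^{\varepsilon^2n/25}/(2n)-1$ evaluations.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantities $M$, $\Gamma$, and $\Gamma_0$ are all of order $\beta n$. In the first part, take $a=1$. The remaining terms of both upper bounds are then $o(\beta n\tau)$, and $\delta=o(1)$ for $Q=2\tau$. In the second part, subtract $f(\mathbf 0)$ so that $|f|\le M$. Run \texttt{bBGD} for $O(n^2/\varepsilon^2)$ rounds and return the best vertex seen. For the converse, apply Theorem~\ref{thm:lower} with $\tau=1$, counting the output as the decision. It forces $\delta\ge\varepsilon$.
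\end{proof}

The losses in~\cite{ltc} have no curvature bound. For that class, letting $\beta\to\infty$ in the two lower bounds gives the second row of Table~\ref{tab:main}. The gradient entry is attained by \texttt{bOGD}. The bandit entry is attained by a uniformly random $\hx$, because $\E\|\hx-\bb\|_2\le\sqrt{n/2}$ for every vertex $\bb$. Without a curvature bound, subexponentially many loss values thus give no leading-order gain over fair coin flips in the worst case.

\section{Application to demand response}

\subsection{Setup}

We take the setpoint tracking model of~\cite{ltc} and remove the reports from the loads. When switched on, load $i$ adds $\pp_t(i)\in[0,\bar p]$ to the total consumption. We have $\pp_t(i)=0$ if the load is locked out, outside its temperature deadband, or under manual control. Let $c_t$ be the uncontrolled consumption and $s_t$ the setpoint. The loss is
\[
f_t(\xx)=\varphi\big(s_t-c_t-\pp_t^\top\xx\big),
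\]
where the penalty $\varphi$ is convex and $\varphi'$ is $\kappa$-Lipschitz. This covers the squared error, the Huber penalty, and quadratics that price shortfall and surplus differently. One meter reads $c_t+\pp_t^\top\hx_t$, which determines $f_t(\hx_t)$. The aggregator observes neither $\pp_t$ nor $c_t$.

\begin{corollary}[Tracking with one meter]\label{cor:dr}
Let $\beta=\kappa\bar p^2$ and $L=\infty$. The bound of Theorem~\ref{thm:upper} holds with $\Gamma=\kappa\bar p^2n/6$. If $\varphi$ is quadratic and the drift is changed to $r(x)=\beta(x-1/2)$, it holds with $\kappa\bar p^2n/8$ in place of $\Gamma$.
\end{corollary}

\begin{proof}
The first claim follows from $f_t\in\FF(\infty,\beta)$. For the second, we use the diagonal shift of~\cite{hr}. Let $f$ be a convex quadratic whose Hessian has diagonal entries $H_{ii}\le\beta$, and write $v_i=\xx(i)(1-\xx(i))$. Then
\[
\Phi(\xx):=F(\xx)-\frac\beta2\sum_iv_i=f(\xx)-\frac12\sum_i(\beta-H_{ii})v_i
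\]
is convex, is at most $f$ on the cube, and has gradient $\nabla F+r$. Hence
\[
F(\xx)-f(\uu)\le\Phi(\xx)-\Phi(\uu)+\tfrac{\beta n}8\le\nabla\Phi(\xx)^\top(\xx-\uu)+\tfrac{\beta n}8 .
\]
This replaces Lemma~\ref{lem:key} in the proof of Theorem~\ref{thm:upper}.
\end{proof}

Bounding only the diagonal of the Hessian matters here, since the Euclidean smoothness constant of $f_t$ can be $n$ times larger. Lockout makes $\pp_t$ depend on past decisions, which Theorem~\ref{thm:upper} allows. As in~\cite{ltc}, each round optimum is computed for the availability that actually occurred.

\subsection{Example}

A natural alternative for an aggregator with one meter is to toggle one load at a time and keep the changes that help. On $\FF(\infty,\beta)$, this can be nearly three times worse than the optimal constant. Let $m=\oo^\top\xx/n$ and
\[
f(\xx)=\frac\beta2\|\xx-m\oo\|_2^2+\mu\beta nm,\qquad0<\mu<\frac{n-1}{2n},
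\]
which penalizes uneven use of the loads and total consumption. At a vertex with $j$ ones, $f=\beta j(1-j/n)/2+\mu\beta j$. Every single toggle from $\oo$ increases the loss, although $f(\oo)-f(\mathbf 0)=\mu\beta n$ can be arbitrarily close to $\beta(n-1)/2$. The drift $r(1)=\beta/2$ outweighs this local increase.

\section{Conclusion}

We determined the rounding error of binary OCO when only the incurred loss is observed. It is at least $4/3$ times the error under gradient feedback. It is attained with linear work per round, and improving on it by a fixed fraction takes exponentially many observations.

Two questions remain. First, the proof of Lemma~\ref{lem:key} uses the loss at points outside the cube. If convexity and the curvature bound are assumed only on $[0,1]^n$, Theorem~\ref{thm:lower} still applies, but we do not know whether it is tight. Second, we have not determined how the error decreases over horizons exponential in $n$.

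\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Clearing the denominator $2-3\alpha+2\alpha^2$ verifies that
\begin{gather}
\theta=1-\lambda k,\qquad1-\alpha-\lambda=\theta(1-2k),\label{eq:id1}\\
\theta\alpha+\lambda(1+k^2)=2k,\label{eq:id2}\\
\theta(2-4k)+\alpha^2+\lambda\alpha(1+k^2)=\frac{\alpha^2(2+\alpha-\alpha^2)}{2-3\alpha+2\alpha^2}>0.\label{eq:id3}
\end{gather}
If $\boldsymbol\xi$ has bounded, independent, centered entries, then
\begin{equation}
\E f(\uu+\boldsymbol\xi)\le f(\uu)+\frac\beta2\E\|\boldsymbol\xi\|_2^2.\label{eq:noise}
\end{equation}
To see this, add the entries one at a time and use $f(\yy+s\mathbf e_i)\le f(\yy)+s\,\partial_if(\yy)+\beta s^2/2$.

\emph{Step 1: the comparison point.} Let $\hx=\mathcal R(\xx)$, $v_i=\xx(i)(1-\xx(i))$, and $d_i=\xx(i)-\uu(i)$. Define
\[
\ww=\hx-\xx+k(\xx-\uu),\qquad\yy=\uu+\alpha(\hx-\xx)+\lambda\ww .
\]
By convexity,
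\begin{equation}
F(\xx)\le\E f(\yy)+\E\big[\nabla f(\hx)^\top(\hx-\yy)\big].\label{eq:tangent}
\end{equation}
If $\lambda>0$, then equality holds in~\eqref{eq:alpha}, and
\[
L\|\ww\|_2\le\frac{\beta\alpha}2\|\ww\|_2^2+\frac{L^2}{2\beta\alpha}
=\frac{\beta\alpha}2\|\ww\|_2^2+\frac{\beta n\alpha(1+k^2)}8 .
\]
Also, $\E[\ww(i)^2]=v_i+k^2d_i^2$. We remove $\lambda\ww$ from $\yy$ by the Lipschitz bound and then apply~\eqref{eq:noise}. This gives
\begin{multline}
\E f(\yy)\le f(\uu)+\frac{\beta n\lambda\alpha(1+k^2)}8\\
+\beta\sum_i\Big(\frac{\alpha^2}2v_i+\frac{\lambda\alpha}2(v_i+k^2d_i^2)\Big).\label{eq:fy}
\end{multline}
If $\lambda=0$, then~\eqref{eq:fy} follows from~\eqref{eq:noise} alone.

\emph{Step 2: one edge.} By~\eqref{eq:id1},
\[
\hx-\yy=\theta\big((1-2k)(\hx-\xx)+\xx-\uu\big).
\]
Fix $i$, write $x,u,v,d$ for the $i$th entries, and condition on the other entries of $\hx$. Let $g(s)$ be $\partial_if$ at the point obtained by replacing $\hx(i)$ with $s\in[0,1]$. The function $g$ is Lipschitz, with $0\le g'\le\beta$ almost everywhere. The edge difference $D=\int_0^1g(s)\,ds$ has expectation $\partial_iF(\xx)$.

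The conditional expectation of the $i$th term of the inner product in~\eqref{eq:tangent} is $Ag(1)+Bg(0)$, where
\begin{align*}
A&=\theta x\big(d+(1-2k)(1-x)\big),\\
B&=\theta(1-x)\big(d-(1-2k)x\big).
\end{align*}
Note that $A+B=\theta d$. Integration by parts yields
\begin{align*}
Ag(1)+Bg(0)-\theta dD&=\int_0^1g'(s)\big(As-B(1-s)\big)ds\\
&\le\beta\int_0^1\big(As-B(1-s)\big)_+ds .
\end{align*}
Define
\[
\psi(x,u)=\int_0^1\!\big(As-B(1-s)\big)_+ds+\frac{\alpha^2}2v+\frac{\lambda\alpha}2(v+k^2d^2).
\]
Together with~\eqref{eq:tangent} and~\eqref{eq:fy}, we obtain
\begin{multline}
F(\xx)-f(\uu)\le\theta\nabla F(\xx)^\top(\xx-\uu)\\
+\beta\sum_i\psi(\xx(i),\uu(i))+\frac{\beta n\lambda\alpha(1+k^2)}8.\label{eq:sum}
\end{multline}

\emph{Step 3: the drift.} Let $u=0$ and $x>0$. The affine function $s\mapsto As-B(1-s)$ has slope $\theta x$. Its value at $s=1$ is $A=\theta x(1-2k(1-x))$. The integral of its positive part is therefore at most $A^2/(2\theta x)$, so $\psi(x,0)\le q(x)$. For $x=0$, both sides vanish.

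The substitution $(x,u)\mapsto(1-x,1-u)$ sends $(A,B)$ to $(-B,-A)$ and leaves $\psi$ unchanged. Hence $\psi(x,1)\le q(1-x)$. Since $A$, $B$, and $d$ are affine in $u$, the function $\psi$ is convex in $u$. It follows that
\begin{align}
\psi(x,u)&\le(1-u)q(x)+u\,q(1-x)\nonumber\\
&=W(x)+\frac\theta\beta\,r(x)(x-u),\label{eq:psi}
\end{align}
where $W(x)=(1-x)q(x)+x\,q(1-x)$.

\emph{Step 4: the constant.} Expanding~\eqref{eq:q} gives
\begin{gather*}
W(x)=\frac v2\big(C-8\theta k^2v\big),\\
C=\theta(2-4k+4k^2)+\alpha^2+\lambda\alpha(1+k^2).
\end{gather*}
For $v\le1/4$, the derivative in $v$ is at least $(C-4\theta k^2)/2$, which is positive by~\eqref{eq:id3}. Thus $W(x)\le W(1/2)=q(1/2)$. By~\eqref{eq:id2},
\begin{align*}
q(\tfrac12)+\frac{\lambda\alpha(1+k^2)}8&=\frac{\alpha^2}8+\frac\alpha4\big(\theta\alpha+\lambda(1+k^2)\big)\\
&=\frac\alpha2-\frac{3\alpha^2}8 .
\end{align*}
Substituting~\eqref{eq:psi} into~\eqref{eq:sum} proves the lemma.\hfill$\blacksquare$

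\section{Proof of Lemma~\ref{lem:md}}\label{app:md}

Let $\E_t$ denote expectation given the past and $f_t$. Both $\xx_t$ and $\uu_t$ are fixed under $\E_t$, and their entries lie in $[\gamma,1-\gamma]$. Write $v_{t,i}=\xx_t(i)(1-\xx_t(i))$. Conditioning on $\hx_t(i)$ shows that
\[
\E_t[\hh_t]=\nabla F_t(\xx_t)+r(\xx_t).
\]
We also have $\eta|\hh_t(i)|\le2\eta M/\gamma=1$ and
\[
\E_t\big[v_{t,i}\hh_t(i)^2\big]\le2M^2+2v_{t,i}M^2\le3M^2 .
\]

Let $P(z)=\ln(1+e^z)$ and
\[
K(u,z)=u\ln u+(1-u)\ln(1-u)+P(z)-uz .
\]
This is the relative entropy between the Bernoulli laws with means $u$ and $P'(z)$. Hence $K\ge0$ and $K(u,0)\le\ln2$. Because $|P'''|\le P''$, for $|s|\le1$ we have
\[
P(z+s)-P(z)-sP'(z)\le(e^{|s|}-1-|s|)P''(z)\le s^2P''(z).
\]
For $u\in[\gamma,1-\gamma]$, the convex function $K(u,\cdot)$ has its minimum in $[-\Lambda,\Lambda]$, so clipping does not increase it. Let $K(\uu,\zz)$ denote the sum over coordinates. Then
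\begin{multline*}
\eta\,\hh_t^\top(\xx_t-\uu_t)\le K(\uu_t,\zz_t)-K(\uu_t,\zz_{t+1})\\
+\eta^2\sum_iv_{t,i}\hh_t(i)^2 .
\end{multline*}
On $[\gamma,1-\gamma]\times[-\Lambda,\Lambda]$, we have $|\partial_uK|\le2\Lambda\le\ln\tau$, because $\gamma\ge1/\sqrt\tau$. Moreover, $\sum_t\|\uu_{t+1}-\uu_t\|_1\le\sqrt n\,V_\tau$. Summing over $t$ and taking expectations gives
\[
\E\sum_t\hh_t^\top(\xx_t-\uu_t)\le\frac{n+\sqrt n\ln\tau\,\E[V_\tau]}\eta+3\eta nM^2\tau .
\]
Substituting the value of $\eta$ proves the lemma.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By convexity and $|f_t|\le M$,
\[
f_t(\uu_t)\le(1-2\gamma)f_t(\xx_t^\star)+2\gamma f_t(\oo/2)\le f_t(\bb_t^\star)+4\gamma M .
\]
Since $\E_t[f_t(\hx_t)]=F_t(\xx_t)$, it follows that
\[
\E[\Reg_\tau]\le\E\sum_t\big(F_t(\xx_t)-f_t(\uu_t)\big)+8aM\sqrt\tau .
\]
Apply Lemma~\ref{lem:key} to each term and then Lemma~\ref{lem:md}. The theorem follows from $0<\theta\le1$ and $8a\le8an$.\hfill$\blacksquare$

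\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Dividing the losses by $\beta$, we may assume $\beta=1$. The regret is nonnegative, so we may also assume $\delta<1$. Set $\varepsilon=\sqrt{\ln(2nQ)/(2n)}$. Then $1/n\le\varepsilon<1/7$, $6\varepsilon\le\delta$, and $2Qe^{-2\varepsilon^2n}=1/n$.

We use the following standard fact~\cite[Theorem~1]{nesterov}. Let $\mathcal G$ be nonempty, compact, and convex, and let $h$ be continuous and $1$-strongly convex. Then
\begin{equation}
f(\yy)=\max_{\gv\in\mathcal G}\big(\gv^\top\yy-h(\gv)\big)\label{eq:conj}
\end{equation}
is convex and differentiable. Its gradient is the unique maximizer and is $1$-Lipschitz.

\emph{Step 1: the loss with hidden vertex $\mathbf 0$.} Let $\NN$ be the set of vertices $\xx$ with $|\oo^\top\xx-n/2|\le\varepsilon n$. It is nonempty. Define
\[
\gv_\xx=\alpha\xx-\frac{\alpha^2}2\oo,\quad\bar\gv=\frac{\alpha-\alpha^2}2\oo,\quad\Delta=\Gamma-\varepsilon\alpha n .
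\]
Let $L_\alpha=\frac\alpha2\sqrt{n(1+k^2)}$, which is at most $L$ by~\eqref{eq:alpha}. A vertex $\xx\in\NN$ has at most $(1+2\varepsilon)n/2$ ones and at most that many zeros. Therefore
\[
\|\gv_\xx\|_2^2\le(1+2\varepsilon)\frac n2\Big(\big(\alpha-\tfrac{\alpha^2}2\big)^2+\tfrac{\alpha^4}4\Big)=(1+2\varepsilon)L_\alpha^2 .
\]
Let $\mathcal G$ be the Euclidean ball of radius $(1+\varepsilon)L_\alpha$ about the origin. It contains all these vectors. Define $f$ by~\eqref{eq:conj} with
\begin{multline*}
h(\gv)=\max\Big\{\Delta+\tfrac12\|\gv-\bar\gv\|_2^2,\\
\max_{\xx\in\NN}\big(\gv^\top\xx+\tfrac12\|\gv-\gv_\xx\|_2^2\big)\Big\}.
\end{multline*}
Since $h\ge\Delta$, we have $f(\mathbf 0)\le-\Delta$.

We claim that $f(\xx)=0$ for every $\xx\in\NN$. The bound $h(\gv)\ge\gv^\top\xx$ gives $f(\xx)\le0$. It remains to show that $h(\gv_\xx)\le\gv_\xx^\top\xx$. For the first term of $h$, we have $\gv_\xx-\bar\gv=\alpha(\xx-\oo/2)$, so
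\begin{align*}
\gv_\xx^\top\xx-\tfrac12\|\gv_\xx-\bar\gv\|_2^2
&\ge n\big(\tfrac12-\varepsilon\big)\big(\alpha-\tfrac{\alpha^2}2\big)-\tfrac{n\alpha^2}8\\
&\ge\Delta .
\end{align*}
For the other terms, we need
\[
\gv_\xx^\top(\xx'-\xx)+\tfrac{\alpha^2}2\|\xx'-\xx\|_2^2\le0\quad\text{for all }\xx'\in\NN .
\]
A coordinate that changes from $0$ to $1$ contributes $0$ to the left-hand side. One that changes from $1$ to $0$ contributes $-\alpha(1-\alpha)$. This proves the claim.

\emph{Step 2: hiding the vertex.} For $\bb\in\{0,1\}^n$, let $S_\bb$ be the isometry that replaces $\yy(i)$ with $1-\yy(i)$ whenever $\bb(i)=1$. Set
\[
f^\bb(\yy)=f(S_\bb\yy)/(1+\varepsilon).
\]
This function is convex and $L_\alpha$-Lipschitz, and its gradient is $1$-Lipschitz. It vanishes at each vertex whose Hamming distance from $\bb$ is within $\varepsilon n$ of $n/2$. Since $\Gamma\ge\alpha n/4$, we have $|f^\bb|\le L_\alpha\sqrt n\le3\Gamma$ on the cube, and
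\[
f^\bb(\bb)\le-\frac{1-4\varepsilon}{1+\varepsilon}\Gamma\le-(1-5\varepsilon)\Gamma .
\]

Fix the algorithm's random seed, and list the vertices it queries when every answer is $0$. Draw $\bb$ uniformly and independently. By Hoeffding's inequality and a union bound, $f^\bb$ vanishes on the whole list with probability at least $1-2Qe^{-2\varepsilon^2n}\ge1-\varepsilon$. On this event, the algorithm makes the same queries when run on $f^\bb$, and its regret is at least $(1-5\varepsilon)\Gamma\tau$. Otherwise, its regret is nonnegative. Averaged over the seed and $\bb$, the regret is at least $(1-6\varepsilon)\Gamma\tau\ge(1-\delta)\Gamma\tau$. Some $\bb$ attains this bound.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

\emph{Upper bound.} Let $\hx=\mathcal R(\xx)$, so that $\E\|\hx-\xx\|_2^2\le n/4$. We pass through the point $\xx+\alpha_0(\hx-\xx)$, using~\eqref{eq:noise} and the Lipschitz bound:
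\[
\E f(\hx)-f(\xx)\le\frac{\beta\alpha_0^2n}8+(1-\alpha_0)\frac{L\sqrt n}2=\Gamma_0 .
\]
Without the regularizer, the relaxed iterates of \texttt{bOGD} are projected gradient steps of size $\eta=\sqrt n/(L\sqrt\tau)$. As in~\cite{zinkevich},
\[
f_t(\xx_t)-f_t(\xx_t^\star)\le\frac{\|\xx_t-\xx_t^\star\|_2^2-\|\xx_{t+1}-\xx_t^\star\|_2^2}{2\eta}+\frac{\eta L^2}2 .
\]
The cube has diameter $\sqrt n$, so these terms sum to at most
\[
\frac{n+2\sqrt n\,V_\tau}{2\eta}+\frac{\eta L^2\tau}2=L\sqrt\tau(\sqrt n+V_\tau).
\]
Adding the rounding errors proves the first part.

\emph{Lower bound.} Take $\beta=1$, $\delta<1$, and $\varepsilon$ as in Appendix~\ref{app:lower}. Define $f^0$ by~\eqref{eq:conj} with
\[
\mathcal G=[-\alpha_0/2,\alpha_0/2]^n,\qquad h(\gv)=\tfrac12\gv^\top\oo+\tfrac12\|\gv\|_2^2 .
\]
Then $f^0=\Gamma_0$ at every vertex. Define $f^\bb$ in the same way, adding to $\mathcal G$ the constraint
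\begin{equation}
\gv^\top(\bb-\oo/2)\le\varepsilon\alpha_0n/2.\label{eq:cut}
\end{equation}
Every $\gv\in\mathcal G$ has norm at most $L$, and $f^\bb(\oo/2)=0$. Hence $f^\bb\in\FF(L,1)$ and $|f^\bb|\le L\sqrt n$ on the cube. Since $\Gamma_0\ge\alpha_0n/8$, constraint~\eqref{eq:cut} gives $f^\bb(\bb)\le4\varepsilon\Gamma_0$.

Fix the seed, run the algorithm on $f^0$, and draw $\bb$ uniformly and independently. For each query $\yy$, Hoeffding's inequality shows that $\nabla f^0(\yy)$ violates~\eqref{eq:cut} with probability at most $e^{-2\varepsilon^2n}$. If it satisfies~\eqref{eq:cut}, it is also the maximizer for $f^\bb$, so the values and gradients of the two functions agree at $\yy$. With probability at least $1-\varepsilon$, the run on $f^\bb$ is therefore identical and has regret at least $(1-4\varepsilon)\Gamma_0\tau$. Averaging as before proves the second part.\hfill$\blacksquare$

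\end{document}
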